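# When can reordering the knots stabilize the scheme of divided differences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real knots, sorting makes the scheme of divided differences and Aitken's algorithm stable with respect to componentwise perturbations of the function values. We determine when some ordering has a comparable effect for complex knots. Let $N+1$ knots be distributed, without excessive clustering, according to a compactly supported measure with bounded density in the plane. If the level curves of its logarithmic potential are those of a harmonic function, then sorting by barycentric weights gives the stability constant $e^{o(N)}$. Otherwise, in the standard model of rounding errors, the constant is at least $e^{\gamma N}$ for every ordering and all large $N$, with $\gamma>0$. For the uniform distribution on a domain bounded by finitely many disjoint Jordan curves, the first case occurs only for discs and annuli. In all other such domains even the last entry of the table is exponentially unstable. In contrast, all knots have an ordering for which the normwise backward error of the divided differences is polynomial in $N$ and in the ratio of the largest to the smallest distance between knots.

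*AMS subject classification:* 65D05, 65G50, 31A15

## 1. Introduction

This paper studies how far the ordering of the knots can reduce the rounding errors in the scheme of divided differences. Let $z_0,\dots,z_N$ be distinct complex knots with values $f_0,\dots,f_N$. For a set $I$ of indices put $\omega_I(x)=\prod_{i\in I}(x-z_i)$, and let $\omega=\omega_{[0,N]}$. Intervals of indices, such as $[a,b]$ or $(a,b)$, consist of integers. The Newton coefficients are

$$c_n=\sum_{j=0}^n \frac{f_j}{\omega_{[0,n]}'(z_j)},\qquad n=0,\dots,N. \tag{1}$$

We use the notion of stability of Smoktunowicz, Kosowski and Wróbel [13]. The machine unit is denoted by $\epsilon_M$.

**Definition 1.** The *stability constant* of an algorithm, for given ordered knots, is the least $k_N$ such that for all data the computed coefficients satisfy

$$\tilde c_n=\sum_{j=0}^n \frac{f_j(1+\delta_j^{(n)})}{\omega_{[0,n]}'(z_j)},\qquad |\delta_j^{(n)}|\le k_N\epsilon_M+O(\epsilon_M^2),\qquad n=0,\dots,N. \tag{2}$$

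For the values of the interpolating polynomials at a point, the Lagrange formula takes the place of (1).

For real knots in monotone order, the scheme of divided differences and Aitken's algorithm have $k_N=O(N)$. This result goes back to Kiełbasiński; see [13] and also [3, 8]. For general knots, [13] gives an upper bound that can grow at least exponentially, and proposes a different algorithm that is always stable. The experiments there show that the Leja ordering may help or do harm. This leaves the following question about the classical algorithms.

**Problem I.** For which sets of knots is there an ordering that prevents the exponential growth of $k_N$?

Most work on orderings concerns the conditioning of the Newton form. Reichel [11] proved subexponential growth at Leja points, and exponential growth for monotone orderings is proved in [4, 5, 7]. The constant $k_N$ is a different quantity, because it measures the loss caused by the algorithm beyond the conditioning of (1). We know of no earlier exponential lower bound on it that holds for all orderings.

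We solve Problem I for knots that follow a compactly supported measure with bounded planar density and do not cluster excessively (Definition 2).

* There is an exact criterion in terms of the potential of the measure. If it holds, one explicit ordering gives $k_N=e^{o(N)}$. If it fails, all $(N+1)!$ orderings give $k_N\ge e^{\gamma N}$ for large $N$ (Theorem 1).
* For uniform distributions on domains bounded by finitely many disjoint Jordan curves, the criterion singles out discs and annuli. For any other such domain, a square for instance, no ordering stabilizes even the single value returned by Aitken's algorithm (Theorem 2).
* The obstruction disappears for normwise backward stability of the divided differences, up to a polynomial in $N$ and in the ratio of distances between knots (Theorem 3 and Proposition 2).

The lower bounds hold in the standard model of rounding errors, and also in mean square for independent random errors. They are not statements about a particular rounding rule. The constant $\gamma$ comes from a compactness argument and is not explicit.

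Section 2 describes the algorithms and expresses their error through a growth factor. Section 3 introduces the criterion and the ordering. The theorems are proved in Section 4, and Section 5 contains examples.

## 2. Algorithms

**Algorithm I** (divided differences). Put $c_{[a,a]}=f_a$ and

$$c_{[a,b]}=\frac{c_{[a+1,b]}-c_{[a,b-1]}}{z_b-z_a},\qquad 0\le a<b\le N. \tag{3}$$

The results are $c_n=c_{[0,n]}$.

**Algorithm II** (Aitken–Neville). For a point $z$ that is not a knot, put $p_{[a,a]}=f_a$ and

$$p_{[a,b]}=\frac{(z-z_a)\,p_{[a+1,b]}-(z-z_b)\,p_{[a,b-1]}}{z_b-z_a}.$$

The numbers $p_I/\omega_I(z)$ satisfy (3) with the data $f_j/(z-z_j)$. Relative errors therefore propagate in the same way in both algorithms.

In the standard model, each operation may commit any relative error of modulus at most $\epsilon_M$, or a fixed multiple of $\epsilon_M$ for complex multiplication and division. Each of the two terms in a step then acquires a relative error of at most $d\epsilon_M+O(\epsilon_M^2)$, where $d\le 8+2\sqrt2$ by [13].

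For $I=[a,b]$ with $a<b$, define a data vector $g^I$ by

$$g^I_m=0\quad(m<b),\qquad g^I_m=(z_b-z_a)\,\omega_{(a,b)}(z_m)\quad(m\ge b).$$

These are the discrete truncated powers of the theory of divided differences (cf. [2]).

**Lemma 1.** *If an error $\eta_I$ is added in each step of (3), then the results are the exact Newton coefficients of the data $f+\sum_I\eta_Ig^I$.*

*Proof.* By linearity it suffices to consider one error $\eta_I=1$ and $f=0$. The vector $g^I$ vanishes for $m<b$ and agrees with a polynomial of degree $b-a-1$ for $m>a$. Hence its divided differences of order $b-a$ vanish on every interval except $I$, where the value is $1$. The entries of higher order follow from these by (3). The Newton coefficients of lower order are zero in both tables. ∎

Fix $n$, let $I=[a,b]\subset[0,n]$ with $a<b$, and write $I^c=[0,n]\setminus I$. By Lemma 1, the sensitivity of $c_n$ to the entry $c_I$ is

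$$G_I=(z_b-z_a)\sum_{l=b}^n\frac{\omega_{(a,b)}(z_l)}{\omega_{[0,n]}'(z_l)}. \tag{4}$$

Define

$$P_j(I)=G_I\,\omega_{I^c}(z_j)\quad(j\in I),\qquad K_n=\max_{I,\ j\in I}|P_j(I)|,\qquad K=\max_{1\le n\le N}K_n .$$

We call $K$ the *growth factor* of the ordering. Let $\sigma$ be the ratio of the largest to the smallest distance between two knots.

**Proposition 1.** *For both algorithms, $K\le k_N\le 2d\sigma(N+1)^2K$. If only the result with index $n$ is required, the same inequalities hold with $K_n$ in place of $K$.*

*Proof.* For fixed rounding errors the result is linear in $f$, so it suffices to take the unit vector $f=e_j$. Then $c_I=1/\omega_I'(z_j)$ if $j\in I$, and $c_I=0$ otherwise. A single relative error $\epsilon$ in $c_I$ produces exactly $\delta_j^{(n)}=\epsilon P_j(I)$. This gives the lower bound.

Relative errors in the two terms of the step are multiplied by $P_j(I)(z_j-z_a)/(z_b-z_a)$ and $P_j(I)(z_b-z_j)/(z_b-z_a)$. Summing over $I$ gives the upper bound. ∎

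**Remark.** Suppose that the entries receive independent relative errors with mean zero and variance at least $\theta^2$. For $f=e_j$, the number $\delta_j^{(n)}$ is a polynomial of degree at most one in each error, and its monomials are orthogonal. Hence $\mathbb E|\delta_j^{(n)}|^2\ge\theta^2|P_j(I)|^2$ for each $I$. Lower bounds on $K$ thus apply to the mean square error as well.

The sum (4) may contain heavy cancellation. The next lemma gives consequences of a small growth factor that involve only products.

**Lemma 2.** *Let $1\le n\le N$, and let all indices lie in $[0,n]$.*

*(i) For each $j$ and each $m$ with $2\le m\le n+1$, there is an interval $I\ni j$ with $m$ elements such that $|\omega_{I^c}(z_i)|\le mK_n|\omega_{I^c}(z_j)|$ for all $i\in I$.*

*(ii) If $a\le i<j$, then $|\omega_{[0,a)}(z_i)|\le K|\omega_{[0,a)}(z_j)|$.*

*(iii) If $i<j\le b$, then $|\omega_{(b,n]}(z_j)|\le N\sigma K^2|\omega_{(b,n]}(z_i)|$.*

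*Proof.* (i) We have $c_n=\sum_{|I|=m}G_Ic_I$. For $f=e_j$ this says that $\sum_{I\ni j,\,|I|=m}P_j(I)=1$. Choose $I$ with $|P_j(I)|\ge1/m$, and compare $P_i(I)$ with $P_j(I)$.

(ii) Use the table that ends at the index $j$. By (4), $G_{[a,j]}=1/\omega_{[0,a)}(z_j)$, so $P_i([a,j])=\omega_{[0,a)}(z_i)/\omega_{[0,a)}(z_j)$.

(iii) The entries with right end at least $b$ are determined by $f_b,\dots,f_n$ and the entries $c_{[a,b-1]}$. Among them only $c_{[a,b]}$ uses $c_{[a,b-1]}$ directly. So $c_{[a,b-1]}$ enters $c_n$ with the coefficient $-G_{[a,b]}/(z_b-z_a)$. For $f=e_i$ we obtain

$$\sum_{a\le i}P_i([a,b])\,\frac{z_b-z_i}{z_b-z_a}=1 .$$

Thus $|P_i([a,b])|\ge1/(N\sigma)$ for some $a\le i$. Comparison with $P_j([a,b])$ gives

$$|\omega_{[0,a)}(z_j)\,\omega_{(b,n]}(z_j)|\le N\sigma K\,|\omega_{[0,a)}(z_i)\,\omega_{(b,n]}(z_i)|.$$

Now apply (ii). ∎

## 3. New ordering

From now on $\mu$ is a compactly supported probability measure on $\mathbb C$ with bounded density with respect to area.

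**Definition 2.** Let $Z_N$ be sets of $N+1$ knots in a fixed disc, where $N$ runs through an infinite set of integers. They are *distributed according to $\mu$* if their normalized counting measures converge weakly to $\mu$ and

$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \max_{z\in Z_N}\ \frac1N\sum_{\substack{w\in Z_N\\0<|w-z|<\eta}}\log\frac1{|w-z|}=0. \tag{5}$$

Condition (5) holds if distinct knots are at least $\mathrm{const}\cdot N^{-1/2}$ apart. It also holds almost surely for independent samples from $\mu$. Indeed, for large $N$ these are $N^{-2}$ apart, and a disc of radius $r$ about a knot contains $O(Nr^2+\log N)$ of them. By (5), $\log\sigma=o(N)$. So by Proposition 1, $k_N$ and $K$ have the same exponential rate.

Let $U(x)=\int\log|x-y|\,d\mu(y)$, and put

$$\xi_-=\min_{\mathbb C}U,\qquad \xi_+=\max_{\operatorname{supp}\mu}U,\qquad \Omega_\xi=\{U>\xi\},\qquad M(\xi)=\mu(U\le\xi).$$

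Let $W_\xi$ be the potential of the restriction of $\mu$ to $\{U\le\xi\}$. We use the following standard facts.

* $U$ is subharmonic and $C^1$, and it belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$. Since $\Delta U=0$ almost everywhere on $\{\nabla U=0\}$, we have $\nabla U\ne0$ $\mu$-almost everywhere. Hence $\mu(U\in A)=0$ for every null set $A\subset\mathbb R$.
* The critical values of a function in $W^{2,p}_{\rm loc}(\mathbb R^2)$, $p>2$, form a null set [6].
* By the maximum principle $\Omega_\xi$ has no bounded component, so it is connected. The minimum of $U$ is attained on $\operatorname{supp}\mu$, so $M(\xi)>0$ for $\xi>\xi_-$.

**Definition 3.** The measure $\mu$ is *stratified* if there is a nonconstant harmonic function $u$ on $\Omega_{\xi_-}$ that is constant on each level set of $U$.

Every rotationally symmetric $\mu$ is stratified, with $u=\log|x|$. For stratified measures we use the following rule, which costs $O(N^2)$ operations and needs no knowledge of $\mu$.

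**Ordering by weights.** Arrange the knots so that $|\omega'(z_0)|\le|\omega'(z_1)|\le\dots\le|\omega'(z_N)|$.

The reason this works is that stratified measures obey a form of Newton's shell theorem.

**Lemma 3.** *If $\mu$ is stratified and $\xi_-<\xi<\zeta$, then $W_\xi$ and $W_\zeta-W_\xi$ are nondecreasing functions of $U$ on $\mathbb C$.*

*Proof.* Write $u=\phi(U)$. The continuous function $\phi$ has no local extremum, since $u$ has none. So we may assume that $\phi$ is strictly increasing, and write $U=F(u)$.

Every level set of $u$ contains a noncritical point. Near such a point $u$ is the real part of a conformal coordinate. It follows that $F$ is convex and $C^1$.

Let $F_\xi$ equal $F$ up to $\phi(\xi)$ and continue along the tangent line. Consider the function equal to $U$ on $\{U\le\xi\}$ and to $F_\xi(u)$ on $\Omega_\xi$. It is $C^1$ and has the same Laplacian as $W_\xi$. It grows logarithmically, because $u$ is an affine function of $U$ near infinity. Hence it differs from $W_\xi$ by a constant. Finally, $0\le F_\xi'\le F_\zeta'$. ∎

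For uniform distributions, even a local version of Definition 3 is very restrictive.

**Lemma 4.** *Let $\mu$ be normalized area on a bounded domain $D$ whose boundary consists of finitely many disjoint Jordan curves. Suppose that a nonconstant harmonic function $W$ on a disc $B\subset D$ has $\nabla W$ parallel to $\nabla U$ throughout $B$. Then $D$ is a disc or an annulus between concentric circles.*

*Proof.* Let $\rho$ be the density. After shrinking $B$ we may assume that $W=\operatorname{Re}\varphi$ with $\varphi$ holomorphic, $\varphi'\neq0$, and $U=F(W)$. Then $F''(W)|\varphi'|^2=2\pi\rho$. So the harmonic function $\log|\varphi'|$ is a function of $W$, and hence equals $\kappa W+\mathrm{const}$ with $\kappa$ real. Therefore $\varphi''=\kappa\varphi'^2$, and $q=1/\varphi'$ is a polynomial with $q'=-\kappa$.

The Cauchy transform $C(x)=\int d\mu(y)/(x-y)$ equals $2\partial U$, which is $F'(W)\varphi'$ in $B$. Thus $qC$ is real in $B$. By real analyticity and continuity it is real on $\overline D$. On each component of $\mathbb C\setminus\overline D$ it is bounded and holomorphic with real boundary values, so it is constant there.

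If $\kappa=0$, then $C$ would vanish near infinity, which is false. Hence $q=-\kappa(x-x_0)$ for some $x_0$. In $D$ the function $(x-x_0)C(x)-\pi\rho|x-x_0|^2$ is holomorphic and real, so it is constant. It follows that $|x-x_0|$ is constant on each boundary curve of $D$. ∎

## 4. Error analysis of orderings

### 4.1 Limits of orderings

Let $Z_N$ be distributed according to $\mu$ and ordered in any way. We regard $j/N$ as the *time* of the knot $z_j$. Along a subsequence,

$$\frac1{N+1}\sum_{j=0}^N\delta_{(j/N,\,z_j)}\longrightarrow\Pi$$

weakly, where $\Pi$ is a measure on $[0,1]\times\mathbb C$ whose marginals are Lebesgue measure and $\mu$. Let $\Sigma=\operatorname{supp}\Pi$ and $\Sigma_t=\{x:(t,x)\in\Sigma\}$. Disintegrate $\Pi$ as $\int\delta_t\otimes\nu_t\,dt$. Then $\operatorname{supp}\nu_t\subset\Sigma_t$ for almost every $t$.

For a Borel set $E\subset[0,1]$, let $U_E$ be the potential of $\int_E\nu_t\,dt$. This measure has mass $|E|$ and is bounded above by $\mu$. Hence $U_E\in C^1$, and

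$$|\nabla U_E|\le C_0|E|^{1/2},\qquad U_E\to0\ \text{ locally uniformly as }|E|\to0, \tag{6}$$

where $C_0$ depends only on $\mu$.

Suppose that $T_N$ are intervals of indices with $T_N/N\to J$, and that $z_{j_N}\to x$. Then

$$\frac1N\sum_{i\in T_N,\ i\ne j_N}\log|z_{j_N}-z_i|\longrightarrow U_J(x). \tag{7}$$

For the kernel $\log\max(|x-y|,\eta)$ this follows from weak convergence, and (5) allows us to let $\eta\to0$. Every point of $\Sigma$ is a limit of points $(j_N/N,z_{j_N})$.

### 4.2 Error analysis of all coefficients

**Theorem 1.** *Let $\mu$ be a compactly supported probability measure on $\mathbb C$ with bounded density, and let $Z_N$ be distributed according to $\mu$. In the standard model, the following holds for Algorithms I and II.*

*(a) If $\mu$ is stratified, the ordering by weights gives $k_N=e^{o(N)}$.*

*(b) If $\mu$ is not stratified, there is $\gamma>0$ such that, for all large $N$, every ordering of $Z_N$ gives $k_N\ge e^{\gamma N}$.*

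*Proof.* By Proposition 1 we may work with $K$.

(a) Suppose that $K\ge e^{\gamma N}$ along a subsequence, with $\gamma>0$. By (4) there are indices $a\le j\le b\le l\le n$, with $a<b$, such that

$$\prod_{i\in[0,a)\cup(b,n]}|z_j-z_i|\ \ge\ e^{\gamma N-o(N)}\prod_{i\in[0,a]\cup[b,n],\ i\ne l}|z_l-z_i| .$$

Pass to a subsequence on which $\Pi$ exists, $(a,b,n)/N\to(\alpha,\beta,\tau)$, $z_j\to x$ and $z_l\to y$. By (7), the function $V=U_{[0,\alpha]}+U_{[\beta,\tau]}$ satisfies $V(x)\ge V(y)+\gamma$.

On the other hand, (7) shows that $N^{-1}\log|\omega'(z_i)|-U(z_i)\to0$ uniformly in $i$. So $U(x)\le U(y)$, and $U$ is nondecreasing in time on $\Sigma$. The level sets of $U$ are $\mu$-null, so each $U_{[0,s]}$ with $s>0$ is one of the functions $W_\xi$. By Lemma 3, $V$ is a nondecreasing function of $U$. This is a contradiction.

(b) Suppose that along a subsequence there are orderings with $\log K=o(N)$, and let $\Pi$ be a limit. We show that $\mu$ is stratified.

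*Step 1: monotonicity.* Let $(t,x),(t',x')\in\Sigma$ with $t<t'$. Lemma 2(ii), (iii) and (7) give

$$U_{[0,s]}(x)\le U_{[0,s]}(x')\quad(s<t),\qquad U_{[s,s']}(x)\ge U_{[s,s']}(x')\quad(t'<s<s'). \tag{8}$$

Call an interval with rational ends *admissible at $t$* if it is $[0,s]$ with $s<t$, or $[s,s']$ with $t<s<s'\le1$. Every Borel set $E$ can be approximated in measure by finite disjoint unions of admissible intervals and differences of two admissible intervals. By (6), $U_E$ is therefore a $C^1$ limit, on compact sets, of linear combinations of the potentials of intervals admissible at $t$.

*Step 2: consequences of monotonicity.* Fix a rational interval $E$. By (8), the convex hulls of the sets $U_E(\Sigma_t)$ have disjoint interiors as $t$ runs through the times at which $E$ is admissible. All but countably many of them are therefore single points. We discard these exceptional times, for all $E$. By Step 1, for each remaining $t\in(0,1)$,

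$$U_E\text{ is constant on }\Sigma_t\text{ for every Borel set }E. \tag{9}$$

Let $h(t)$ be the value of $U$ on $\Sigma_t$.

Next let $E$ and $E'$ be admissible at all times of a rational open interval $T$. The map $(U_E,U_{E'})$ sends the remaining sets $\Sigma_t$, $t\in T$, to points whose two coordinates are both monotone in $t$. The closure of this set of points meets each line of slope $1$ at most once, or each line of slope $-1$ at most once. So it has area zero. The Jacobian of a $C^1$ map vanishes almost everywhere on the preimage of a null set. Hence $\nabla U_E(x)$ and $\nabla U_{E'}(x)$ are parallel for $\Pi$-almost every $(t,x)$ with $t\in T$. There are countably many triples $E,E',T$, so Step 1 gives:

$$\text{for }\mu\text{-almost every }x,\text{ all the vectors }\nabla U_E(x)\text{ lie on one line through }0. \tag{10}$$

*Step 3: construction of $u$.* Let $\xi_-<\xi<\xi_+$, and let $E,E'\subset\{t:h(t)\le\xi\}$ have positive measure. Both $U_E$ and $U_{E'}$ are harmonic in the connected set $\Omega_\xi$, and $\mu(\Omega_\xi)>0$. By (10), the meromorphic function $\partial U_E/\partial U_{E'}$ is real on a set of positive area, so it is constant.

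Since $U_E=|E|\log|x|+o(1)$ at infinity, we get $U_E/|E|=U_{E'}/|E'|$ in $\Omega_\xi$. These functions agree for different $\xi$. They define a nonconstant harmonic function $u$ on $\Omega_{\xi_-}$ with

$$U_E=|E|\,u\ \text{ in }\Omega_\xi\qquad\text{whenever } h\le\xi\text{ on }E. \tag{11}$$

We record three consequences.

* We have $W_\xi=M(\xi)u$ on $\{U\ge\xi\}$ for every $\xi>\xi_-$. For $\xi\le\xi_+$, apply (11) at levels increasing to $\xi$. For $\xi>\xi_+$ we have $W_\xi=W_{\xi_+}$.
* By (9), $u$ is constant on $\Sigma_t$ for almost every $t$.
* For almost every $t$, the potential $u_t$ of $\nu_t$ equals $u$ in $\Omega_{h(t)}$. To see this, apply (11) for rational $\xi$, at rational points of $\Omega_\xi$, and for all $E$.

*Step 4: the measures $\nu_t$ fill whole level sets.* For almost every $t$, the number $\xi=h(t)$ is a regular value of $U$ in $(\xi_-,\xi_+)$. The level set $\{U=\xi\}$ is then a finite union of disjoint $C^1$ Jordan curves. Let $\Gamma$ be one of them and $Q$ its interior.

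By the maximum principle, $U<\xi$ in $Q$. Hence the flux of $\nabla U$ through $\Gamma$ is positive, and $\mu(Q)>0$. For $\xi'$ slightly below $\xi$, the flux of $\nabla W_{\xi'}=M(\xi')\nabla u$ through $\Gamma$ is $2\pi\mu(Q\cap\{U\le\xi'\})>0$. So $\nabla u$ has positive flux through $\Gamma$.

Suppose that $\Gamma\not\subset\operatorname{supp}\nu_t$. Take a thin collar $A\subset\Omega_{\xi_-}$ around $\Gamma$ that meets the level set only in $\Gamma$. Then $A\setminus\operatorname{supp}\nu_t$ is connected. The function $u_t-u$ is harmonic in this set and vanishes on the outer side of $\Gamma$. So $u_t=u$ almost everywhere in $A$, and $\nu_t$ has no mass in $A$.

Thus $u_t$ is harmonic in $Q\cup A$ and equals $u$ in $A$. The flux of $\nabla u$ through $\Gamma$ is then zero, which is a contradiction. We conclude that $\Sigma_t=\{U=h(t)\}$ for almost every $t$, and that $u$ is constant on this level set.

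*Step 5: all levels.* For a level $\zeta$ obtained in Step 4, the function $U-W_\zeta$ is harmonic in $\{U<\zeta\}$ and constant on $\{U=\zeta\}$. So it is constant on $\{U\le\zeta\}$.

Given $\xi\in(\xi_-,\xi_+)$, choose such levels $\zeta>\xi$ with $\mu(\xi<U\le\zeta)\to0$. In the limit, $U-W_\xi$ is constant on $\{U\le\xi\}$. For $\xi\ge\xi_+$ this is trivial. Since $W_\xi=M(\xi)u$ on $\{U=\xi\}$, the function $u$ is constant on every level set of $U$ in $\Omega_{\xi_-}$. Hence $\mu$ is stratified. ∎

### 4.3 Error analysis of the last entry

Algorithm II is often run only for its last entry $p_{[0,N]}$. Then parts (ii) and (iii) of Lemma 2 are not available. For uniform distributions, part (i) suffices.

**Theorem 2.** *Let $D$ be a bounded domain whose boundary consists of finitely many disjoint Jordan curves. Let $\mu$ be normalized area on $D$, and let $Z_N$ be distributed according to $\mu$.*

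*If $D$ is a disc or an annulus between concentric circles, the ordering by weights gives $k_N=e^{o(N)}$. For every other $D$ there is $\gamma>0$ such that, for all large $N$, every ordering has $K_N\ge e^{\gamma N}$. Thus, in the standard model, the last entry of either algorithm is by itself exponentially unstable.*

*Proof.* The first statement follows from Theorem 1(a). For the second, suppose that $\log K_N=o(N)$ along a subsequence, and let $\Pi$ be a limit. We verify the hypothesis of Lemma 4.

Lemma 2(i), with $n=N$ and $m=\lfloor sN\rfloor$, and (7) give the following property. For each $(t,x)\in\Sigma$ and $s\in(0,1)$, there is a closed interval $J\subset[0,1]$ of length $s$, containing $t$, such that

$$(U-U_J)(y)\le(U-U_J)(x)\qquad\text{for all }(r,y)\in\Sigma\text{ with }r\in\operatorname{int}J. \tag{12}$$

*Step 1: $U$ depends only on time.* For rational $p<q$, let $T$ be the set of times $t$ for which $\nu_t$ charges both $\{U<p\}$ and $\{U>q\}$. If $|T|>0$, choose a density point $t$ of $T$ and $x\in\Sigma_t$ with $U(x)<p$. For small $s$, the interval $J$ meets $T$ in positive measure. So (12) applies to some $y$ with $U(y)>q$. This contradicts (6) as $s\to0$. Hence $U(x)=h(t)$ $\Pi$-almost everywhere, for a measurable function $h$.

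*Step 2: $t$ is an end of $J$.* For almost every $(t,x)$, the point $x$ is a Lebesgue density point of $\bigcup_{r\in T}\Sigma_r$ for every rational open interval $T\ni t$. For such a point, (12) with $t\in\operatorname{int}J$ forces $\nabla U(x)=\nabla U_J(x)$. By (6) this is impossible when $C_0\sqrt s<|\nabla U(x)|$.

Let $R_s$ and $L_s$ be the compact sets of points of $\Sigma$ for which (12) holds with $J=[t,t+s]$ and with $J=[t-s,t]$, respectively. We have shown that almost every point lies in $R_s\cup L_s$ for all small $s$. Define continuous vector fields

$$v=\nabla(U-U_{[t,t+s]})(x)\ \text{ on }R_s,\qquad v=-\nabla(U-U_{[t-s,t]})(x)\ \text{ on }L_s .$$

*Step 3: the fields are parallel.* We use two observations.

(A) Let $S$ be one of the sets $R_s,L_s$, let $w\in S$, and let $e$ be a vector with $v(w)\cdot e>0$. Then there is an open cone $\mathcal C\ni e$ such that no two points $(t,x),(t',x')\in S$ near $w$ satisfy both $t<t'$ and $x'-x\in\mathcal C$. This follows from the mean value theorem and (12), applied at the earlier point for $R_s$ and at the later point for $L_s$.

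(B) If $\Pi(X)>0$ and $\mathcal C$ is an open cone, then $X$ contains two points with $t\ne t'$ and $x'-x\in\mathcal C$. Indeed, the projection of $\Pi|_X$ to $\mathbb C$ has a density. Choose $(t,x)\in X$ such that $x$ is a Lebesgue point at which this density is positive. The points of $X$ above $x+\mathcal C$ have positive measure, so they cannot all have the time $t$.

Take two of the sets $R_s,L_s$, with fields $v$ and $v'$. We claim that, almost everywhere on their intersection, $v$ and $v'$ have the same direction if both are nonzero. Otherwise the exceptional set has positive measure in every neighbourhood of one of its points $w$. Choose $e$ with $v(w)\cdot e>0>v'(w)\cdot e$, and apply (B) near $w$ with a narrow cone about $e$. Whichever of the two resulting times is larger, (A) is violated for one of the two sets.

Apply the claim to all rational $s$. By (6), as $s\to0$ the field on $R_s$ tends to $\nabla U$, and the field on $L_s$ tends to $-\nabla U$. So almost every point lies in $R_s$ for all small rational $s$, or in $L_s$ for all small rational $s$. All the corresponding fields at this point are parallel to $\nabla U(x)\neq0$.

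Reversing time preserves (12) and exchanges the two cases. We may therefore assume that there are $s_0>0$ and a set $X\subset R_{s_0}$, with $\Pi(X)>0$, on which $v$ has the direction of $\nabla U\ne0$ and

$$\nabla U_E(x)\text{ is parallel to }\nabla U(x)\quad\text{for every Borel set }E\subset[t,t+s_0]. \tag{13}$$

Here we passed from intervals $[t,t+s]$ to Borel sets by (6). We may also assume that $X\subset\operatorname{supp}(\Pi|_X)$.

*Step 4: a harmonic function.* Apply (B) in a small neighbourhood of a point of $X$, with a narrow cone about the direction of $\nabla U$. We get $(t,x),(t',x')\in X$ with $t\neq t'$ and $x-x'$ in this cone, so that $U(x)>U(x')$. By (A), $t<t'$, and we may arrange that $t'<t+s_0/2$.

Choose $\xi\in(U(x'),U(x))$ and $\tau\in(t,t')$, and put

$$E=\{r\in(\tau,t+s_0/2):h(r)\le\xi\}.$$

Since $(t',x')\in\Sigma$, Step 1 gives $|E|>0$. Hence $W=U_E$ is harmonic and nonconstant in the connected set $\Omega_\xi$.

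The points of $X$ near $(t,x)$ have positive measure, and (13) applies to them with this $E$. So the Jacobian of $(U,W)$ vanishes on a subset of $D\cap\Omega_\xi$ of positive area. The Jacobian is real analytic in $D\cap\Omega_\xi$, so it vanishes on a disc. By Lemma 4, $D$ is a disc or an annulus. ∎

### 4.4 Normwise error analysis

We now allow perturbations of size $\max_j|f_j|$ in every value, but require one perturbed vector to explain all the coefficients. The knots are arbitrary. Let $\ell_j^I$, $j\in I$, be the Lagrange basis polynomials for the knots with indices in $I$, and put

$$\Lambda^*=\max_{a\le b\le m}\sum_{j=a}^b|\ell_j^{[a,b]}(z_m)| .$$

Let $\Lambda$ be the same maximum restricted to $a=0$. In Algorithm I each step is multiplied by a factor $1+\epsilon_I$, with $|\epsilon_I|\le\epsilon$ and $\epsilon$ a fixed multiple of $\epsilon_M$.

**Theorem 3.** *Let $B=4N(N+1)\Lambda^*$ and assume that $B\epsilon\le1$. Then Algorithm I computes the exact Newton coefficients of data $f+\Delta f$ with*

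$$\|\Delta f\|_\infty\le B\epsilon\|f\|_\infty .$$

*Conversely, if such a bound holds with a constant $B'$ for all $f$ and all $|\epsilon_I|\le\epsilon$, then $\Lambda^*\le1+NB'$. Moreover, $\Lambda\le\Lambda^*\le\sigma\Lambda^2$.*

*Proof.* Apply Lemma 1 to the table that starts at the index $k$. The computed entries $\tilde c_{[k,n]}$ are the exact divided differences of the data

$$f^{(k)}_m=f_m+\sum_{k\le a<b\le m}\epsilon_{[a,b]}\,(\tilde c_{[a+1,b]}-\tilde c_{[a,b-1]})\,\omega_{(a,b)}(z_m). \tag{14}$$

For any data, let $p_I$ be the interpolant on $I$, with $p_\emptyset=0$. Then

$$c_{[a+1,b]}\,\omega_{(a,b)}=p_{[a+1,b]}-p_{(a,b)},\qquad c_{[a,b-1]}\,\omega_{(a,b)}=p_{[a,b-1]}-p_{(a,b)}. \tag{15}$$

We prove $|f_m^{(k)}-f_m|\le B\epsilon\|f\|_\infty$ by induction on $m-k$. Each computed entry in (14) is a divided difference of values already bounded by $2\|f\|_\infty$. By (15), each term of the sum is at most $8\epsilon\Lambda^*\|f\|_\infty$. There are at most $N(N+1)/2$ terms, which completes the induction.

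For the converse, take a single nonzero error. Then (14) and (15) give $|p_{[a+1,b]}(z_m)-p_{[a,b-1]}(z_m)|\le B'\|f\|_\infty$ for $a<b\le m$. Slide an interval to the right until it ends at $m$, where its interpolant takes the value $f_m$. This gives $\Lambda^*\le1+NB'$.

Finally, let $a\ge1$, $j\in[a,b]$ and $m>b$. Then

$$\ell_j^{[a,b]}(z_m)=\ell_j^{[0,b]}(z_m)\,\frac{\omega_{[0,a)}(z_j)}{\omega_{[0,a)}(z_m)},\qquad \frac{\omega_{[0,a)}(z_j)}{\omega_{[0,a)}(z_m)}=\sum_{i<a}\ell_i^{[0,a)}(z_j)\,\frac{z_j-z_i}{z_m-z_i}.$$

The second identity is the partial fraction expansion of $1/\omega_{[0,a)}$. Its right side is at most $\sigma\Lambda$ in modulus. ∎

Known bounds on $\Lambda$ now apply to the classical scheme.

**Proposition 2.** *Every set of $N+1$ complex knots has an ordering with $B\le4\sigma(N+1)^6$. For real knots, the Leja ordering gives $B\le16\,\sigma^{13/4}(N+1)^4$.*

*Proof.* The first ordering is the one used for Gaussian elimination by Shah and Urschel [12]. Give each $n$-element set $S$ of knots a probability proportional to $|V(S)|^2$, where $V(S)$ is its Vandermonde determinant. These are the determinantal measures of nested subspaces. By Lyons [9, Theorem 6.2] and Strassen's theorem, they can be coupled so that $S_1\subset\dots\subset S_{N+1}$.

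Since $|\ell_j^S(x)|=|V(S\cup\{x\}\setminus\{z_j\})/V(S)|$, we have

$$\mathbb E\sum_{z_j\in S_n}\ \sum_{x\notin S_n}|\ell_j^{S_n}(x)|^2=n(N+1-n),$$

where $x$ runs over the knots. Multiply by $n$, sum over $n$, and apply the Cauchy–Schwarz inequality. Some chain then has $\Lambda\le(N+1)^2$.

For real knots in Leja order, $|\ell_j^{[0,n]}(z_m)|\le2\sigma^{9/8}$. This follows from the key lemma of Andrievskii and Nazarov [1], which uses only the maximizing property among the given points. See [10, (5) and Lemma 1.1] for this form and a smaller exponent. Hence $\Lambda\le2(N+1)\sigma^{9/8}$. In both cases we conclude by Theorem 3. ∎

## 5. Examples

The following examples are deduced from the results above and involve no machine computation.

**Example 1.** Let the knots be a uniform grid in a square, or independent uniform random points in a square. By Theorem 2, every ordering makes the value computed by Aitken's algorithm exponentially unstable in the sense of Definition 1 (almost surely, in the random case). For the grid points in a disc, the ordering by weights gives $k_N=e^{o(N)}$. The stable algorithm of [13] has $k_N=O(N)$ in all these cases, so for the square no reordering of the classical algorithms can replace it.

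**Example 2.** Uniformly distributed knots in a noncircular ellipse admit no subexponentially stable ordering. Let $g$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. Consider instead a probability density $\psi(g)|\nabla g|^2$, where $\psi\ge0$ is continuous with compact support in $(0,\infty)$. Then $U=F(g)$ with $F''=2\pi\psi$. This measure is stratified by confocal ellipses, and Theorem 1(a) applies.

**Example 3.** Take $N+1$ equally spaced knots in $[-1,1]$, with $N$ even, in Leja order. Then $\{z_0,z_1\}=\{-1,1\}$, $z_2=0$ and $|z_3|\to1/\sqrt3$. Lemma 2(i), with $j=m=2$, gives $|\omega'(z_i)|\le2K_N|\omega'(z_2)|$ for $i=1$ or $i=3$. At the $k$th point of the grid, $|\omega'|=(2/N)^Nk!\,(N-k)!$. Hence

$$K_N\ge\frac12\binom N{N/2}\Big/\binom Nk,\qquad\text{where }\ \frac kN\to\frac12\Big(1-\frac1{\sqrt3}\Big).$$

By Stirling's formula, $K_N\ge e^{0.177N}$ for large $N$. For about 100 knots this expression is of order $10^7$, which may be compared with the value $1.6\cdot10^7$ observed in [13, Table 3]. For the same ordering, Proposition 2 gives a normwise constant $B$ that is polynomial in $N$, since $\sigma=N$.

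**Example 4.** The dependence on $\sigma$ in Proposition 2 cannot be removed. For small $\eta>0$, take the two clusters $\{0,\eta^2,2\eta^2\}$ and $\{1,1+\eta,1+2\eta\}$. If two consecutive knots of one cluster precede a knot of the other, then $\Lambda^*\ge\mathrm{const}/\eta$.

Otherwise the clusters alternate. Some three consecutive knots then come from the first, second and first cluster, and precede a knot of the second. This again gives $\Lambda^*\ge\mathrm{const}/\eta$. By Theorem 3, every ordering has a normwise constant of order at least $\sigma^{1/2}$.
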